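\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\ntr}{\overline{\mathrm{tr}}\,}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nv}{\mathrm{n_v}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\PG}{P_{\Gamma}}

\title{A square-root threshold for the Chebyshev moments\\ in quantum topological data analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NISQ-TDA algorithm of Akhalwaya et al.\ uses a quantum computer to measure Chebyshev moments of the Laplacian of a clique complex on $n$ points. Its circuit depth grows with the degree $m$ of the moment. Known classical guarantees are exponential in $m$, which suggests a quantum advantage once $m$ outgrows $\log n$. We ask how large the degree really has to be, and show that the threshold is $\sqrt n$. Fix $\gamma>0$. For $m\le n^{1/2-\gamma}$, a classical algorithm that samples simplices estimates the moment to error $\epsilon$ in time $\poly(n,1/\epsilon)$, for every clique complex and every simplicial order. If degrees up to $n^{1/2+\gamma}$ are allowed, estimating a single moment to error $n^{-\gamma}$ is DQC1-hard. The hard complexes are unweighted and contain almost every possible simplex of the relevant order, so the quantum algorithm runs on them in polynomial time with no assumption about state preparation. Unless the one-clean-qubit model is classically simulable, the exponent $1/2$ is therefore exactly where a superpolynomial advantage begins.
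\end{abstract}

\section{Introduction}

Topological data analysis (TDA) describes a dataset through a simplicial complex built on its points. Much of this description is contained in the combinatorial Laplacians of the complex, whose kernels give the Betti numbers. These matrices can be exponentially large in the number $n$ of points. \citet{lloyd} observed that a quantum computer can nevertheless work with them efficiently.

The NISQ-TDA algorithm of \citet{nisq} adapts this idea to short circuits. The quantum device only measures Chebyshev moments of the scaled Laplacian, and a classical computer combines them into a Betti number estimate. Those authors also point out that the moments carry more information than the Betti numbers, and suggest passing them directly to a learning algorithm in order to shorten the circuits further. Laplacian moments have since been developed as features by \citet{iaconis}. A moment of degree $m$ costs depth of order $nm$, and depth is the scarce resource on a noisy device. This leads to a basic question: \emph{what is the lowest degree at which the moments are beyond the reach of a classical computer?}

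Earlier results leave a wide range open. Path-integral Monte Carlo estimates a degree-$m$ moment at cost $2^{O(m)}$, which is polynomial for $m=O(\log n)$ \citep{apers,compare}; see also \citet{berry} and \citet{sorci}. For entries of functions of general sparse matrices, an exponential dependence on the degree is unavoidable in the query model \citep{montanaro}. The known hardness results for normalized spectral quantities, reviewed in the next section, concern other matrices or other normalizations. To our knowledge, they do not show that the NISQ-TDA moments are hard at any polynomial degree on the clique-dense complexes for which the algorithm is efficient.

In this paper we locate the threshold at $m=n^{1/2}$. We first prove a locality theorem: the contribution of a simplex $\sigma$ to the $m$th moment is determined, up to an error $(4m^2/rn)^r$, by the simplices that differ from $\sigma$ in fewer than $r$ vertices. This extends the classically tractable range from degree $O(\log n)$ to degree $n^{1/2-\gamma}$, and to degree $O(\sqrt n)$ at constant precision. We then embed an arbitrary one-clean-qubit computation in a single moment of degree at most $n^{1/2+\gamma}$, on an unweighted complex of clique density $1-o(1)$. So the quantum part of NISQ-TDA does have a superpolynomial advantage, under a standard complexity assumption. With the circuits of \citet{nisq}, that advantage starts at depth about $n^{3/2}$.

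\section{Preliminaries}\label{sec:prelim}

We keep to the notation of \citet{nisq} where possible.

{\bf Clique complexes:}
Let $G$ be a graph on $[n]$. In TDA, its edges are the pairs of points within a given distance, and every graph arises in this way from a metric with values $1$ and $2$. Two distinct vertices \emph{conflict} if they are not adjacent. The clique complex $\Gamma$ consists of the sets with no conflicting pair, including the empty set. Fix an order $k\ge1$ and put $p=k+1$. We write $S_k$ for the set of simplices with $p$ vertices, assumed nonempty, and $\zeta_k=|S_k|/\binom np$ for the clique density. Let $N(\sigma)$ be the set of vertices that conflict with some vertex of $\sigma$.

With $\partial_k$ the boundary maps of $\Gamma$, the Laplacian is $\Delta_k=\partial_k^T\partial_k+\partial_{k+1}\partial_{k+1}^T$, and the Betti number is $\beta_k=\dim\ker\Delta_k$. The entries of $\Delta_k$ are well known \citep{goldberg,apers}. If $\sigma,\tau\in S_k$ and $\tau=\sigma-u+v$, where $u$ and $v$ conflict, then
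\begin{equation}\label{eq:entries}
(\Delta_k)_{\sigma\sigma}=n-|N(\sigma)|,\qquad
(\Delta_k)_{\tau\sigma}=(-1)^{\#\{w\in\sigma\cap\tau\,:\,w\text{ lies between }u\text{ and }v\}}.
\end{equation}
All other entries vanish. (When $u$ and $v$ are adjacent, the two terms of $\Delta_k$ cancel.) The spectrum does not depend on the ordering of the vertices, and that of $\tD_k=\Delta_k/n$ lies in $[0,1]$.

{\bf Chebyshev moments:}
Let $T_m(\cos\theta)=\cos m\theta$, and let $\ntr$ denote the trace divided by the dimension. The $m$th moment is
\[
\mu_m=\ntr T_m(\tD_k)=\frac1{|S_k|}\sum_{\sigma\in S_k}\bra\sigma T_m(\tD_k)\ket\sigma .
\]
NISQ-TDA builds a block encoding of $\tD_k$ from the projector $\PG$ onto $\Gamma$ and the fermionic boundary operator $\tilde B=n^{-1/2}\sum_v(a_v+a_v^\dagger)$, which satisfies $\tilde B^2=I$. It obtains $T_m(\tD_k)$ by qubitization \citep{low} and averages over random probe vectors. Uniformly random $k$-simplices can serve as the probes, and rejection sampling finds one in $1/\zeta_k$ expected trials. A Hadamard test then estimates $\mu_m$ to error $\epsilon$ in quantum time $\poly(n,m,1/\epsilon,1/\zeta_k)$.

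{\bf One clean qubit:}
In the model of \citet{knill}, a circuit acts on one qubit in the state $\ket0$ and polynomially many maximally mixed qubits, and the first qubit is measured. DQC1 is the class of promise problems decided in this way with an inverse-polynomial gap between the acceptance probabilities. It is believed not to be contained in BPP.

DQC1-hardness is known for spectral densities and spectral sums of log-local Hamiltonians \citep{gyurik,ji}, and for the low-lying spectrum of general chain complexes \citep{cade}. Entries of Chebyshev polynomials of general sparse matrices are BQP-complete to estimate \citep{cifuentes}. The closest results to ours are those of \citet{lowe}, who proved DQC1-hardness of low-energy spectral problems for weighted clique complexes, and of \citet{hayakawa}, who removed the weights. Their quantities are normalized by the dimension of a low-energy subspace, and the corresponding quantum algorithm is supplied with a circuit that prepares the mixed state on that subspace. The moment $\mu_m$ is instead an average over all $k$-simplices. \citet{lowe} list the complexity of estimating $\beta_k/|S_k|$ itself as open, and we do not settle it.

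\section{Local Moment Estimation}\label{sec:local}

Our classical algorithm replaces the Laplacian by a small principal submatrix around a random simplex. For $\sigma\in S_k$ and $r\ge1$, let $\tD_{\sigma,r}$ be the principal submatrix of $\tD_k$ indexed by the ball
\[
\mathcal B(\sigma,r)=\{\tau\in S_k:\ |\sigma\setminus\tau|<r\}.
\]
The ball has at most $n^{2r-2}$ elements, whatever the order $k$.

\begin{algorithm}[H]
\caption{Local moment estimation}\label{alg:local}
\begin{algorithmic}
\STATE {\bfseries Input:} The graph $G$; order $k$; degree $m$; radius $r$; number of samples $\nv$.
\FOR{$l=1,\ldots,\nv$}
\STATE {\bfseries 1.} Draw $\sigma$ uniformly from $S_k$.
\STATE {\bfseries 2.} List $\mathcal B(\sigma,r)$ and form $\tD_{\sigma,r}$ from \eqref{eq:entries}.
\STATE {\bfseries 3.} Compute $\bra\sigma T_m(\tD_{\sigma,r})\ket\sigma$ by the three-term recurrence.
\ENDFOR
\STATE {\bfseries Output:} The mean of the $\nv$ computed values.
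\end{algorithmic}
\end{algorithm}

A polynomial of degree $m$ can reach simplices $m$ exchanges away, so one might expect to need $r$ proportional to $m$. The reason a much smaller radius suffices is that the trace only counts walks that return to $\sigma$. To return, a walk must recover each vertex it has lost, and this amounts to searching for a few marked items among $n$. As in the lower bound for quantum search \citep{bbbv}, little progress can be made in fewer than $\sqrt n$ steps.

{\bf Analyses:}
The following theorem makes this precise. All proofs are in Appendix~\ref{sec:analysis}.

\begin{theorem}\label{theo:local}
For every clique complex on $n$ vertices, all $k,m,r\ge1$ and every $\sigma\in S_k$,
\begin{equation}\label{eq:local}
\left|\bra\sigma T_m(\tD_k)\ket\sigma-\bra\sigma T_m(\tD_{\sigma,r})\ket\sigma\right|
\le\frac{r!}{(2r)!}\left(\frac{4m^2}{n}\right)^{r}\le\left(\frac{4m^2}{rn}\right)^r .
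\end{equation}
Let $\epsilon,\eta\in(0,1)$. If this error is at most $\epsilon/2$ and $\nv=\lceil8\epsilon^{-2}\log(2/\eta)\rceil$, then Algorithm~\ref{alg:local} returns $\mu_m$ to within $\epsilon$ with probability at least $1-\eta$. Apart from drawing the samples, it takes time $\nv\,n^{2r-2}\,\poly(n,m)$.
\end{theorem}

Drawing the samples by rejection costs the same factor $1/\zeta_k$ that NISQ-TDA pays. No spectral gap is needed. Three choices of $r$ are of interest.
\begin{itemize}
\item {\bf Radius one.} We have
\[
\Big|\mu_m-\mathbb E_\sigma\,T_m\big(1-|N(\sigma)|/n\big)\Big|\le 2m^2/n .
\]
A simplex $\sigma$ lies in exactly $n-p-|N(\sigma)|$ simplices of the next order. So, up to an error $o(1)$, the moments of degree $o(\sqrt n)$ record only the histogram of these counts.
\item {\bf Below the threshold.} Let $m\le n^{1/2-\gamma}$ and $n^\gamma\ge4$. Then $r=\lceil\log(2/\epsilon)/(\gamma\log n)\rceil$ suffices, and the ball has at most $(2/\epsilon)^{2/\gamma}$ elements. The time is $\poly(n,1/\epsilon)$.
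\item {\bf Any degree.} The radius $r=\lceil\max\{8m^2/n,\log_2(2/\epsilon)\}\rceil$ always suffices. In particular, the time is polynomial when $m=O(\sqrt n)$ and $\epsilon$ is constant.
\end{itemize}

One might try to avoid this conclusion by changing the polynomial. For example, the filter in the error analysis of \citet{nisq} is bounded only on $[0,1]$, and it resolves small eigenvalues much more finely than $T_m$ does. On clique-dense complexes this does not lower the threshold.

\begin{theorem}\label{theo:poly}
Fix $\gamma\in(0,1/2)$ and $c>0$. Let $f$ be a rational polynomial of degree at most $n^{1/2-\gamma}$, given as part of the input. Then $\ntr f(\tD_k)$ can be estimated to within $n^{-c}$ in randomized classical polynomial time in each of the following cases:
\begin{enumerate}
\item[(a)] $|f|\le1$ on $[-1,1]$, and uniform samples from $S_k$ are available;
\item[(b)] $|f|\le1$ on $[0,1]$, and $\zeta_k\ge n^{-c}$.
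\end{enumerate}
Consequently, suppose the spectrum of $\tD_k$ lies in $\{0\}\cup[\delta,1]$. Then $\beta_k/|S_k|$ can be estimated to within $n^{-c}$ in randomized polynomial time if $\delta\ge n^{-1/2+\gamma}$ and samples are available, or if $\delta\ge n^{-1+\gamma}$ and $\zeta_k\ge n^{-c}$.
\end{theorem}

For comparison, at this precision and normalization the bound of \citet{apers} is polynomial for constant $\delta$.

\section{Hardness Results}\label{sec:hard}

We now show that the exponent $1/2$ cannot be increased, even on the complexes that are most favourable to NISQ-TDA.

\begin{theorem}\label{theo:hard}
Fix $\gamma\in(0,1/2)$. The following promise problem is in BQP and is DQC1-hard under polynomial-time many-one reductions. The input is an unweighted graph on $n$ vertices, integers $2\le k\le n^\gamma$ and $m\le n^{1/2+\gamma}$, and a rational number $a$. It is promised that
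\[
\zeta_k\ge1-1/k\qquad\text{and}\qquad|\mu_m-a|> n^{-\gamma}.
\]
The task is to decide whether $\mu_m>a$.
\end{theorem}

The hard complexes are cones, and hence contractible. The hard information in their moments is thus entirely separate from their homology.

The main difficulty is the density. When almost every $p$-set is a simplex, conflicts cannot force a simplex to have any prescribed form, so a \emph{random} set of $p$ vertices must already be a valid state of the computer. We view these vertices as particles which, by \eqref{eq:entries}, hop along conflicts in the potential $n-|N(\sigma)|$. The construction has three components, described fully in Appendix~\ref{sec:construction}.

The first is a supply of {\bf Hadamard registers}. These are disjoint copies of one conflict graph, made of $d\times d$ blocks whose pattern is taken from a Hadamard matrix. There are so many that random particles occupy distinct registers. On the orthogonal complement of the constant vector, each block acts as an orthogonal matrix times roughly $\sqrt d/2$. This sets an energy scale close to $\sqrt n$, which a polynomial of degree just above $\sqrt n$ can resolve.

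The second is a set of {\bf sensor vertices}. A sensor adds $1$ to the potential exactly when no particle conflicts with it. Sensors are too few to appear in a typical simplex, but numerous enough for their potential to dominate the hopping. They select one particle to act as a clock and one for each qubit, and they freeze all the others. Replicated vertices were used to imitate weights by \citet{hayakawa}, who works in the symmetric sector. Our computation takes place on the zero-sum vectors, which make up almost the whole space.

The third is a {\bf cyclic clock with no illegal states}. Cyclic versions of the clock of \citet{feynman} were used by \citet{janzing} and \citet{cifuentes}. Here only one particle can move at a time, so a gate and the advance of the clock must be separate moves. We choose the potential so that the energy-conserving moves alternate between the two, from every initial position of the particles. The trace of the circuit then appears in $\mu_m$, multiplied by a Bessel coefficient.

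\section{Conclusions}

The Chebyshev moments measured by NISQ-TDA are classically easy up to degree $n^{1/2-\gamma}$ and DQC1-hard by degree $n^{1/2+\gamma}$. The proposal to use them as features therefore has a complexity-theoretic basis, but only at degrees well above those suggested by earlier classical bounds.

These are asymptotic, worst-case statements about noiseless circuits. They do not exclude polynomial speedups below the threshold, and the reduction has a large polynomial overhead. It would be interesting to know whether hardness holds at constant precision, and whether it holds for point clouds in a Euclidean space of low dimension. We also do not know the threshold for polynomials bounded only on $[0,1]$ when the complex can be sampled but is not dense.

\newpage
\appendix
\begin{center}\large\textbf{Supplemental material}\end{center}

Appendix~\ref{sec:construction} defines the hard complexes. Appendix~\ref{sec:analysis} proves the three theorems, and its first two subsections can be read on their own.

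\section{Construction details}\label{sec:construction}

\subsection{Layered circuits}

Let $\Had_i$ be the Hadamard gate on qubit $i$. A \emph{layered circuit} on qubits $1,\ldots,q$ is a product
\[
U=U_{L-1}\cdots U_0,\qquad U_\ell=(-1)^{\varphi_\ell(z)}\,\Had_{i_\ell},\qquad \ell\in\ZZ_L,\quad L>\max\{q,3\},
\]
where $(-1)^{\varphi_\ell(z)}$ is a diagonal gate, subject to three conditions:
\begin{itemize}
\item the Boolean function $\varphi_\ell$ depends on at most three of the bits $z_1,\ldots,z_q$, and not on $z_{i_\ell}$;
\item $i_\ell\ne i_{\ell+1}$ for every $\ell\in\ZZ_L$;
\item each qubit occurs an even number of times among the $i_\ell$.
\end{itemize}
In particular $L$ is even. Let $\nu_i(\ell)$ be the parity of the number of $\ell'<\ell$ with $i_{\ell'}=i$. By the third condition, $\nu_i(\ell+1)=\nu_i(\ell)\oplus[i=i_\ell]$ holds all the way around $\ZZ_L$.

Fix a layered circuit and a power of two $g$, and put
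\[
p=k+1=L^2,\qquad R=L^8,\qquad d=4g^2-1,\qquad M=\lceil2\sqrt2\,\pi L^8g\rceil .
\]
Throughout, $\poly(L)$ denotes a quantity bounded by an absolute polynomial in $L$, independently of $g$.

\subsection{Hadamard registers}

Let $K$ be the $d\times d$ matrix $K_{jj'}=(-1)^{j\cdot j'}$, indexed by the nonzero binary vectors of length $\log_2(d+1)$. Orthogonality of characters gives
\[
K\one=-\one,\qquad K^2=4g^2I-\one\one^T .
\]
Hence the restriction $\hat K$ of $K/(2g)$ to $\one^\perp$ is a symmetric involution.

A \emph{site} is a triple $x=(\ell,y,z)\in\ZZ_L\times\{0,1\}^2$, and $\ell$ is its \emph{layer}. Define a symmetric $4L\times4L$ matrix $h$ by
\[
h_{(\ell+1,y',z'),(\ell,y,z)}=h_{(\ell,y,z),(\ell+1,y',z')}=(-1)^{y+zz'},
\]
with all other entries zero. Each row has eight nonzero entries. A \emph{register} has $4Ld$ vertices $(x,j)$, and its conflicts are given by the $0/1$ matrix
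\begin{equation}\label{eq:register}
\tfrac12\left(|h|\otimes\one\one^T+h\otimes K\right),
\end{equation}
where $|h|$ is the entrywise absolute value. This matrix preserves $\RR^{4L}\otimes\one^\perp$ and acts there as $g\,h\otimes\hat K$. Its row sums depend only on the site, and lie in $[4d-4,4d+4]$. The $d$ vertices of a register that share a site form a \emph{cell}.

We take $q+1$ \emph{groups}, numbered $0,\ldots,q$, each an ordered list of $R$ registers. This gives $n_0=4L(q+1)Rd$ \emph{data vertices}. Vertices in different registers do not conflict.

\subsection{The clock potential}

A set $\sigma$ of $p$ data vertices is \emph{scattered} if its elements, called particles, lie in distinct registers and meet every group. Every scattered set is a simplex. Let $\Lambda$ be its set of occupied registers. The \emph{leader} of a group is the particle in the first occupied register of that group. The other particles are \emph{spectators}.

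The leader of group $0$ is the \emph{clock}, and we write its site as $(\ell,y,z_0)$. For $1\le i\le q$, we write the site of the leader of group $i$ as $(\ell_i,y_i,z_i)$, and we put $z=(z_1,\ldots,z_q)$. Representing layers by $0,\ldots,L-1$, define
\[
b_i=\ell_i\bmod2,\qquad
\kappa_i=2\lfloor\ell_i/2\rfloor+y_i,\qquad
\psi_i=\begin{cases}b_i\oplus\nu_i(\ell)&\text{if }i\ne i_\ell,\\ y\oplus\varphi_\ell(z)&\text{if }i=i_\ell.\end{cases}
\]
The potential we want is the integer
\begin{equation}\label{eq:E}
E(\sigma)=\sum_{i=1}^q i\,\psi_i+L^2\sum_{i=1}^q\kappa_i+\#\{\text{spectators in odd layers}\}.
\end{equation}

\subsection{Sensor vertices}

For a set $D$ of data vertices, let $\chi_D(\sigma)$ be $1$ if $\sigma\cap D=\emptyset$ and $0$ otherwise.

\begin{lemma}\label{lem:sensor}
In time $\poly(L)$ one can list unions of cells $D_1,\ldots,D_Q$, with repetitions allowed and $Q\le\poly(L)$, such that for every scattered $\sigma$
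\[
\sum_{a=1}^Q\chi_{D_a}(\sigma)=E(\sigma)+C_\Lambda ,
\]
where the integer $C_\Lambda$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Say that $D$ \emph{cuts} a register if it contains some but not all of its vertices. Fix a cell $X$, and let $D$ be the union of the earlier registers in the same group. The indicator that $X$ contains a particle is $\chi_\emptyset-\chi_X$. The indicator that it contains a leader is $\chi_D-\chi_{D\cup X}$. Each of these sets cuts at most one register.

The last term of \eqref{eq:E} is a count over all particles minus a count over leaders. Each $\kappa_i$ depends on the site of one leader. After splitting according to the layer of the clock, each $\psi_i$ is a sum of $L$ functions of the sites of at most four leaders. Expand these functions in the indicators above, and use $\chi_D\chi_{D'}=\chi_{D\cup D'}$. This writes $E$ as a sum of $\poly(L)$ terms $\pm\chi_D$, where each $D$ is a union of cells that cuts at most four registers.

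It remains to remove the minus signs. For a subset $X$ of a register $\mathcal R$, we have $\chi_X+\chi_{\mathcal R\setminus X}=2-[\mathcal R\in\Lambda]$. Suppose $D$ cuts $j$ registers, and let $D'$ range over the $2^j$ sets obtained by complementing $D$ within any subset of them. Multiplying the identities for these registers shows that $\sum_{D'}\chi_{D'}$ depends only on $\Lambda$. So $-\chi_D$ can be replaced by $\sum_{D'\ne D}\chi_{D'}$, which has at most $15$ terms.
\end{proof}

We may assume that the list contains $\emptyset$, since this only adds $1$ to $C_\Lambda$. For each $a$, add $M$ \emph{sensor vertices} that conflict with exactly the vertices of $D_a$. This completes the graph, which has $n=n_0+QM$ vertices. A sensor for $\emptyset$ has no conflicts, so the complex is a cone. We order the vertices so that every register is an interval.

\section{Theoretical Analyses}\label{sec:analysis}

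\subsection{Error Analysis}

We prove Theorem~\ref{theo:local} by comparing two quantum walks. The first lemma is the standard identity behind such walks \citep{szegedy,childs,low}.

\begin{lemma}\label{lem:walk}
Let $F$ be a real symmetric involution, $P$ an orthogonal projector, and $W=(2P-I)F$. Then $W^{j+1}P=2W^jP\cdot PFP-W^{j-1}P$ for $j\ge1$, and $PW^jP=T_j(PFP)P$ for $j\ge0$.
\end{lemma}

\begin{proof}
We have $(W+W^{-1})P=(2P-I)FP+FP=2PFP$. Multiplying by $W^j$ gives the recurrence. The second claim follows by induction, since $PWP=PFP$.
\end{proof}

The second lemma is a progress bound of the kind used in quantum query lower bounds.

\begin{lemma}\label{lem:tail}
Let a space be an orthogonal sum of levels $0,1,2,\ldots$. Suppose that, for each $j\ge1$, an orthogonal matrix $W$ maps level $j-1$ into the levels at most $j$, and that its block from level $j-1$ to level $j$ has norm at most $w_j$. If $\phi$ is a unit vector in level $0$, then the component of $W^s\phi$ in the levels at least $j$ has norm at most $\binom sjw_1\cdots w_j$.
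\end{lemma}

\begin{proof}
Call this norm $t_j(s)$. Then $t_0(s)=1$. For $j\ge1$ we have $t_j(0)=0$ and $t_j(s+1)\le t_j(s)+w_jt_{j-1}(s)$. The claim follows from Pascal's rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:local}]
\emph{The two walks.} Take the space with orthonormal basis $\ket{\tau,v,b}$, where $\tau\in S_k$, $v\in[n]$ and $b\in\{0,1\}$. Define the isometry $\Phi\ket\tau=n^{-1/2}\sum_v\ket{\tau,v,0}$, and put
\[
F\ket{\tau,v,b}=\begin{cases}
\ket{\tau,v,b}&\text{if }v\notin N(\tau),\\
(\Delta_k)_{\tau'\tau}\,\ket{\tau',u,b}&\text{if $v$ conflicts with exactly one $u\in\tau$, and }\tau'=\tau-u+v,\\
\ket{\tau,v,1-b}&\text{otherwise.}
\end{cases}
\]
In the second case $\tau'$ is a simplex, and $v$ is its only vertex in conflict with $u$. So $F$ is a symmetric involution, and $\Phi^TF\Phi=\tD_k$ by \eqref{eq:entries}. Let $\Pi$ be the coordinate projector onto $\mathcal B(\sigma,r)$, and put
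\[
W=(2\Phi\Phi^T-I)F,\qquad W_r=(2\Phi\Pi\Phi^T-I)F,\qquad\phi=\Phi\ket\sigma .
\]
By Lemma~\ref{lem:walk}, the left side of \eqref{eq:local} equals $|\phi^T(W^m-W_r^m)\phi|$.

\emph{Levels.} Give $\ket{\tau,v,b}$ the level $|\sigma\setminus(\tau\cup\{v\})|$. Then $\phi$ has level $0$. The operator $F$ preserves levels, because it preserves the set $\tau\cup\{v\}$.

The reflection $2\Phi\Pi\Phi^T-I$ acts separately for each $\tau$. If $|\sigma\setminus\tau|=j$, then exactly $j$ values of $v$ give level $j-1$, and the rest give level $j$. When $j<r$, the nonzero block between these two levels is $2/n$ times a $j\times(n-j)$ all-ones matrix, so it has norm at most $2\sqrt{j/n}$. When $j\ge r$, the block is zero. Thus $W_r$ and $W_r^T$ both preserve the levels below $r$, and both satisfy Lemma~\ref{lem:tail} with $w_j=2\sqrt{j/n}$.

Let $X=(I-\Pi)\Phi^T$, and let $\xi$ be supported on the levels below $r$. A coordinate $(X\xi)_\tau$ can be nonzero only if $|\sigma\setminus\tau|=r$. In that case it is $n^{-1/2}$ times a sum of $r$ coordinates of $\xi$, all of level $r-1$. By Cauchy--Schwarz, $\|X\xi\|$ is at most $\sqrt{r/n}$ times the norm of the level-$(r-1)$ component of $\xi$. With $\rho=2^r\sqrt{r!/n^r}$, Lemma~\ref{lem:tail} now gives
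\begin{equation}\label{eq:exit}
\|XFW_r^s\phi\|\le\frac\rho2\binom s{r-1},\qquad
\|X(W_r^T)^s\phi\|\le\frac\rho2\binom s{r-1}.
\end{equation}

\emph{Comparison.} Put $Z=W-W_r=2X^TXF$. Expand $(W_r+Z)^m$ and group the terms by the first and last occurrence of $Z$:
\[
W^m-W_r^m=\sum_{s+s'=m-1}W_r^{s}ZW_r^{s'}+\sum_{s+j+s'=m-2}W_r^{s}ZW^jZW_r^{s'}.
\]
The sum of $\binom s{r-1}\binom{s'}{r-1}$ is $\binom m{2r-1}$ over the first range and $\binom m{2r}$ over the second. Since $\|XFW^jX^T\|\le1$, the bounds \eqref{eq:exit} yield
\[
|\phi^T(W^m-W_r^m)\phi|\le\frac{\rho^2}2\binom m{2r-1}+\rho^2\binom m{2r}
=\rho^2\binom m{2r-1}\frac{m-r+1}{2r}\le\frac{\rho^2m^{2r}}{(2r)!}.
\]
This is the first inequality in \eqref{eq:local}. The second follows from $(2r)!/r!\ge r^r$.

Finally, $\|\tD_{\sigma,r}\|\le1$, so the values computed by the algorithm lie in $[-1,1]$. By Hoeffding's inequality, their mean is within $\epsilon/2$ of its expectation with probability at least $1-\eta$. Each value requires $m$ products with a matrix of order at most $n^{2r-2}$ that has at most $n$ nonzero entries per row. These can be carried out exactly with numbers of $O(m\log n)$ bits.
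\end{proof}

\subsection{Complexity Analysis}

For Theorem~\ref{theo:poly} we need to know that a dense complex of high order has few small eigenvalues.

\begin{lemma}\label{lem:few}
The fraction of eigenvalues of $\tD_k$ below $1/2$ is at most $2(7/8)^{\lfloor p/2\rfloor}/\zeta_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:entries}, row $\sigma$ of $\Delta_k$ has at most $|N(\sigma)|$ nonzero off-diagonal entries. By Gershgorin's theorem, the principal submatrix on the simplices with $|N(\sigma)|\le n/4$ has no eigenvalue below $n/2$. By interlacing, it is enough to count the simplices with $|N(\sigma)|>n/4$.

Draw a uniformly random sequence of $p$ distinct vertices. If it forms such a simplex, then either its first $\lceil p/2\rceil$ vertices or its last $\lceil p/2\rceil$ vertices conflict with more than $n/8$ vertices in total. Reveal that half first. Each of the remaining $\lfloor p/2\rfloor$ vertices then extends the clique with conditional probability at most $7/8$. A union bound over the two halves shows that there are at most $2(7/8)^{\lfloor p/2\rfloor}\binom np$ such simplices.
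\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:poly}]
Let $m=\deg f$, and assume that $n$ is large. The Chebyshev coefficients of a polynomial bounded by $1$ on $[-1,1]$ are at most $2$ in absolute value. So (a) follows by estimating each of $\mu_1,\ldots,\mu_m$ to within $n^{-c}/(2m)$ with Theorem~\ref{theo:local}.

In case (b), rejection sampling provides the simplices. We distinguish two ranges of $p$.

\emph{High order, $p>n^\gamma$.} By the extremal growth property of Chebyshev polynomials, $|f|\le T_m(3)\le6^m$ on $[-1,0]$. Let $u(x)$ be the probability that $s$ independent trials, each with success probability $(1+x)/2$, have at least $5s/8$ successes. This is a polynomial of degree at most $s$ that maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality, $u\le e^{-s/32}$ on $[-1,0]$ and $u\ge1-e^{-s/32}$ on $[1/2,1]$.

Choose $s=O(m+\log n)$ with $e^{-s/32}\le\min\{6^{-m},n^{-c}/4\}$. Then $|fu|\le1$ on $[-1,1]$, and Lemma~\ref{lem:few} gives
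\[
\big|\ntr f(\tD_k)-\ntr(fu)(\tD_k)\big|\le n^{-c}/4+2n^c(7/8)^{\lfloor p/2\rfloor}\le n^{-c}/2 .
\]
Now apply (a) to $fu$, with $\gamma/2$ and $c+1$ in place of $\gamma$ and $c$.

\emph{Low order, $p\le n^\gamma$.} Expand $f$ in the polynomials $T_j(2x-1)$, again with coefficients at most $2$ in absolute value. It suffices to compute $\bra\sigma T_j(2\tD_k-I)\ket\sigma$, for a given $\sigma$ and $j\le m$, to any fixed inverse-polynomial precision.

Work in the space spanned by all subsets of $[n]$, and put $W=(2\PG-I)\tilde B$ and $\mathcal D=\PG\tilde B\PG$. The operator $\mathcal D^2$ preserves the span of $S_k$ and equals $\tD_k$ there. Since $T_{2j}(x)=T_j(2x^2-1)$, Lemma~\ref{lem:walk} shows that the required number is $\bra\sigma W^{2j}\ket\sigma$. The recurrence in that lemma also places every $W^s\ket\sigma$ in the span of the vectors $\mathcal D^i\ket\sigma$ and $W\mathcal D^i\ket\sigma$. These are supported on sets of size at most $p+2$.

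Give a set $\tau$ the level $|\sigma\setminus\tau|$. The part of $\tilde B$ that changes the level is $n^{-1/2}\sum_{v\in\sigma}(a_v+a_v^\dagger)$, whose square is $(p/n)I$. So Lemma~\ref{lem:tail} applies with every $w_i=\sqrt{p/n}$. Let $\Pi$ project onto the sets of level below $r$ and size at most $p+2$, of which there are at most $(n+1)^{2r}$. For $s\le2m$,
\[
\|(I-\Pi)W^s\ket\sigma\|\le\big(2m\sqrt{p/n}\big)^r\le(2n^{-\gamma/2})^r .
\]
The identity $W^s-(\Pi W)^s=(I-\Pi)W^s+\Pi W\big(W^{s-1}-(\Pi W)^{s-1}\big)$ then shows that $(\Pi W)^{2j}\ket\sigma$ is within $2m(2n^{-\gamma/2})^r$ of $W^{2j}\ket\sigma$. A constant $r$ gives the required precision, and for constant $r$ this vector is computable in polynomial time. This proves (b).

\emph{Betti numbers.} We may decrease $\delta$ to a rational number at most $1/2$ that is within a factor $2$ of its stated lower bound. The filter used by \citet{nisq} is
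\[
f_\delta(x)=T_m\Big(\frac{1-x}{1-\delta}\Big)\Big/\,T_m\Big(\frac1{1-\delta}\Big).
\]
It equals $1$ at $0$ and is bounded by $1$ on $[0,1]$. Since $T_m(1+\delta)\ge\frac12(1+\sqrt{2\delta})^m$, it is bounded by $n^{-c}/2$ on $[\delta,1]$ for some $m=O(\delta^{-1/2}\log n)$. In the dense case, apply (b) to $f_\delta$. In the other case, apply (a) to $f_{\delta^2}(x^2)$, which has degree $O(\delta^{-1}\log n)$. In both cases use $\gamma/3$ and $c+1$ in place of $\gamma$ and $c$.
\end{proof}

\subsection{Quantum Advantage}

We now analyse the complex of Appendix~\ref{sec:construction}. We need a simple form of the rotating-wave approximation; see \citet{burgarth} for general bounds of this type.

\begin{lemma}\label{lem:average}
Let $E$ be a symmetric matrix with integer eigenvalues and spectral projectors $P_j$. Let $A$ be symmetric, and put $\bar A=\sum_jP_jAP_j$. If $t=2\pi s/M$ for a positive integer $s$, then
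\[
\big\|e^{\im t(ME+A)}-e^{\im t\bar A}\big\|\le t^2\|A\|^2/s .
\]
\end{lemma}

\begin{proof}
Let $t_0=2\pi/M$ and $A(u)=e^{-\im uME}Ae^{\im uME}$, so that $\int_0^{t_0}A(u)\,du=t_0\bar A$. The unitary $X(u)=e^{-\im uME}e^{\im u(ME+A)}$ satisfies $X'=\im A(u)X$. Integrating twice gives $\|X(t_0)-I-\im t_0\bar A\|\le t_0^2\|A\|^2/2$. The same bound holds with $e^{\im t_0\bar A}$ in place of $X(t_0)$. Since $X(t_0)=e^{\im t_0(ME+A)}$, taking $s$th powers gives an error of at most $st_0^2\|A\|^2$.
\end{proof}

Write $J_j$ for the Bessel functions of the first kind. We use three classical facts \citep{watson}: the expansion $e^{\im x\cos\theta}=J_0(x)+2\sum_{j\ge1}\im^jJ_j(x)\cos j\theta$; the bound $|J_j(x)|\le(x/2)^j/j!$ for $x\ge0$; and Cauchy's asymptotic formula $J_j(j)\sim c_0j^{-1/3}$, where $c_0>0$.

\begin{proposition}\label{prop:embed}
There is an absolute constant $C$ with the following property. Let $U$ be a layered circuit with $L\ge C$ layers, and let $g\ge L^C$ be a power of two. The graph of Appendix~\ref{sec:construction} has $g^2\le n\le g^2\,\poly(L)$ vertices, and $\zeta_k=1-O(L^{-3})$ for $k=L^2-1$. Moreover, there are an integer $m\le5L^2\sqrt n$ and a number $\alpha\in[1/2,1]$ such that
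\[
\mu_m=\alpha\left(J_0(2L)+2J_{2L}(2L)\,\ntr U\right)+O(L^{-3}).
\]
The graph, $m$, and $\alpha$ (to precision $L^{-3}$) can be computed in time polynomial in $g$.
\end{proposition}

\begin{proof}
The bounds on $n$ follow from the definitions. Finitely many errors of size $\poly(L)/g$ occur below, and we choose $C$ so that each is at most $L^{-3}$.

\emph{Step 1: almost every set is scattered.}
Draw $p$ vertices independently and uniformly. A sensor appears with probability at most $pQM/n\le\poly(L)/g$. Given that none appears, two vertices share a register with probability at most $p^2/R=L^{-4}$, and some group is missed with probability at most $(q+1)e^{-p/(q+1)}\le Le^{-L}$. Conditioning the vertices to be distinct can only increase the probability of a scattered set. So a fraction $1-O(L^{-3})$ of all $p$-sets are scattered, which proves the bound on $\zeta_k$.

\emph{Step 2: an invariant subspace of almost full dimension.}
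The scattered sets with a given $\Lambda$ span a copy of $(\RR^{4L}\otimes\RR^d)^{\otimes p}$. Consider its subspace
\[
\mathcal V_\Lambda=(\RR^{4L}\otimes\one^\perp)^{\otimes p}.
\]
We claim that $\Delta_k$ preserves $\mathcal V_\Lambda$. By \eqref{eq:entries}, there are three kinds of entries to consider.

First, by Lemma~\ref{lem:sensor} and the row sums of \eqref{eq:register}, the diagonal entry at $\sigma$ is
\[
n-|N(\sigma)|=\lambda_0+M\big(E(\sigma)+C_\Lambda\big)+E'(\sigma),\qquad\lambda_0=n_0-4pd,\quad|E'(\sigma)|\le4p .
\]
Both $E$ and $E'$ depend only on the sites of the particles, so the diagonal part preserves $\mathcal V_\Lambda$.

Second, a particle can hop along a conflict within its register. The result is always a simplex, and the sign is $+1$ because no other particle lies in that interval. These hops act on the particle's tensor factor by \eqref{eq:register}, that is, by $g\,h\otimes\hat K$.

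Third, a particle $u$ can hop to a sensor $v$. Fix the resulting simplex $\tau$, which determines $v$ and the vacated register. The entry $(\Delta_k)_{\tau,\tau-v+u}$ is constant as $u$ ranges over a cell of that register. For a vector in $\mathcal V_\Lambda$, the coordinates at $\tau-v+u$ sum to zero over each cell. So these entries contribute nothing.

This proves the claim. With subscripts indicating the particle acted on, we have on $\mathcal V_\Lambda$
\begin{equation}\label{eq:restricted}
\Delta_k-\lambda_0I=M(E+C_\Lambda)+E'+A,\qquad A=g\sum_{\text{particles }a}h_a\hat K_a,\qquad\|A\|\le8pg .
\end{equation}
By Step 1, and since $(1-1/d)^p\ge1-p/d$, the mutually orthogonal spaces $\mathcal V_\Lambda$ have total dimension $(1-O(L^{-3}))|S_k|$. As $\|T_m(\tD_k)\|\le1$, it is enough to prove the formula for the normalized trace on each $\mathcal V_\Lambda$, with $m$ and $\alpha$ independent of $\Lambda$.

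\emph{Step 3: the hops that conserve $E$.}
Each nonzero entry of $A$ moves one particle to an adjacent layer. Define the \emph{stage} of a configuration of sites by
\[
s=b_{i_\ell}\oplus\nu_{i_\ell}(\ell)\oplus\psi_{i_\ell}\in\{0,1\}.
\]
We go through the possible hops.
\begin{itemize}
\item A hop of a spectator changes $E$ by $\pm1$, because $L$ is even.
\item Suppose the leader of group $i\ge1$ hops. If $\kappa_i$ changes, then so does $E$, since $1+\cdots+q<L^2$. Otherwise the hop flips $b_i$, keeps $y_i$, and sends $z_i$ to either value $z_i'$, with $h$-entry $(-1)^{y_i+z_iz_i'}$. If $i\ne i_\ell$, then $\psi_i$ flips and the only other $\psi$ that can change is $\psi_{i_\ell}$. So $E$ changes by $\pm i$ or $\pm i\pm i_\ell$, which is nonzero. If $i=i_\ell$, no $\psi$ changes, because $\varphi_\ell$ does not depend on $z_i$. In this case $E$ is conserved and $s$ flips.
\item Suppose the clock hops from $(\ell,y,z_0)$ to $(\ell+1,y',z_0')$; backward hops are the transposes of these. Put $i=i_\ell$ and $j=i_{\ell+1}$, and mark the new values with primes. Only $\psi_i$ and $\psi_j$ can change. As $i\ne j$, the hop conserves $E$ exactly when neither does. We have
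\[
\psi_i'=b_i\oplus\nu_i(\ell)\oplus1=\psi_i\oplus s\oplus1,\qquad
s'=b_j\oplus\nu_j(\ell)\oplus\psi_j'=\psi_j\oplus\psi_j'.
\]
So the hop conserves $E$ exactly when $s=1$ and $s'=0$. The second condition determines $y'$. The $h$-entry is $(-1)^{y+z_0z_0'}$, where $y=\psi_i\oplus\varphi_\ell(z)$.
\end{itemize}

For fixed $\ell$ and $z$, the map $(y,b_1,\ldots,b_q)\mapsto(s,\psi_1,\ldots,\psi_q)$ is a bijection. So the configurations of sites are freely parametrized by the \emph{time} $2\ell+s\in\ZZ_{2L}$, the bits $z_0,\ldots,z_q$, and the conserved labels: the $\psi_i$, the $\kappa_i$ (which determine the $y_i$), and the sites of the spectators. In these coordinates, the list above says that the part of $A$ that conserves $E$ is
\[
\bar A=\sqrt2\,g\,(Y+Y^T).
\]
Here the orthogonal matrix $Y$ advances the time by one and, with $i=i_\ell$, applies
\[
(-1)^{y_i}\,\Had_i\hat K_i\quad\text{at time }2\ell,\qquad\qquad
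(-1)^{\psi_i+\varphi_\ell(z)}\,\Had_0\hat K_0\quad\text{at time }2\ell+1,
\]
where the subscripts now refer to the leaders.

Follow one full turn from time $0$. Each $i\ge1$ occurs an even number of times, so the signs $(-1)^{y_i+\psi_i}$ and the involutions $\hat K_i$ cancel. Since $L$ is even, the factors $\Had_0\hat K_0$ cancel too. What remains is $U$ on $z_1,\ldots,z_q$, tensored with an identity. A turn from any other time is conjugate to this one. Therefore
\begin{equation}\label{eq:Y}
\ntr Y^{2Lw}=\ntr U^w\quad(w\ge0),\qquad\qquad\ntr Y^j=0\quad\text{if }2L\nmid j .
\end{equation}

\emph{Step 4: the trace of the evolution.}
Let $t=2\pi L^9/M$. By the choice of $M$, we have $L-L/M\le\sqrt2\,gt\le L$. We approximate $e^{\im t(\Delta_k-\lambda_0I)}$ on $\mathcal V_\Lambda$ in three steps. Dropping $E'$ from \eqref{eq:restricted} costs at most $4pt\le\poly(L)/g$ in operator norm. Lemma~\ref{lem:average} costs at most $t^2(8pg)^2/L^9\le32L^{-3}$. Replacing $\sqrt2\,gt$ by $L$ costs at most $2L/M$. Thus the evolution is within $O(L^{-3})$ of $e^{\im L(Y+Y^T)}$.

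Since $L$ is even, $\im^{2L}=1$. The Bessel expansion and \eqref{eq:Y} give
\[
\ntr e^{\im L(Y+Y^T)}=J_0(2L)+2\sum_{w\ge1}J_{2Lw}(2L)\,\ntr U^w .
\]
For $w\ge2$ we have $|J_{2Lw}(2L)|\le(e/(2w))^{2Lw}\le(e/4)^{2Lw}$. Hence, on $\mathcal V_\Lambda$,
\begin{equation}\label{eq:echo}
\ntr e^{\im t(\Delta_k-\lambda_0I)}=J_0(2L)+2J_{2L}(2L)\,\ntr U+O(L^{-3}),
\end{equation}
and the main term is real.

\emph{Step 5: from the evolution to one moment.}
By \eqref{eq:restricted} and $0\le E+C_\Lambda\le Q$, the eigenvalues $\lambda$ of $\Delta_k$ on $\mathcal V_\Lambda$ satisfy
\[
|\lambda-\lambda_0|\le\omega:=MQ+4p+8pg\le g\,\poly(L).
\]
In particular $\omega\le d$, and this window lies in $[0,n-d]$. On it, $n^2-\lambda^2\ge nd$. So the function $\theta(\lambda)=\arccos(\lambda/n)$ satisfies
\[
|\theta'(\lambda)|=(n^2-\lambda^2)^{-1/2}\le d^{-1},\qquad
|\theta''(\lambda)|=\lambda(n^2-\lambda^2)^{-3/2}\le d^{-2}.
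\]
Also $\theta_0:=\theta(\lambda_0)$ lies in $[\sqrt{d/n},\pi/2]$, so $1/\theta_0\le\poly(L)$.

Put $m_0=t\sqrt{n^2-\lambda_0^2}$, so that $m_0\theta'(\lambda_0)=-t$. Consecutive multiples of $\theta_0$ are at most $\pi/2$ apart. Hence some integer $m\in[m_0,\,m_0+2\pi/\theta_0+2]$ has $\cos m\theta_0\ge1/\sqrt2$, and a finite-precision search finds one with $\alpha:=\cos m\theta_0\ge1/2$. Since $n-\lambda_0=4pd+QM\le17L^2g^2$, we have
\[
m_0^2\le\frac{L^2}{2g^2}\cdot2n\cdot17L^2g^2=17L^4n .
\]
As $m-m_0\le\poly(L)$, it follows that $m\le5L^2\sqrt n\le g\,\poly(L)$. By Taylor's theorem, throughout the window,
\[
\big|m\theta(\lambda)-m\theta_0+t(\lambda-\lambda_0)\big|\le\frac{(m-m_0)\,\omega}{d}+\frac{m\,\omega^2}{2d^2}\le\frac{\poly(L)}g .
\]
Therefore
\[
T_m(\lambda/n)=\cos m\theta(\lambda)=\mathrm{Re}\big(e^{-\im m\theta_0}e^{\im t(\lambda-\lambda_0)}\big)+O(L^{-3}).
\]
Averaging over the eigenvalues and using \eqref{eq:echo} completes the proof.
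\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hard}]
Since $\zeta_k\ge1/2$, the problem is in BQP by the procedure recalled in Section~\ref{sec:prelim}.

For hardness, a one-clean-qubit circuit $V$ outputs $0$ with probability $\frac12+\frac12\ntr(Z_1V^\dagger Z_1V)$. The Hadamard gate and the gate $\mathrm{diag}(1,1,1,\im)$ generate a dense subgroup of the two-qubit unitaries modulo phases. By the Solovay--Kitaev theorem, we may therefore assume that $V$ uses only these gates, with no extra qubits and an inverse-polynomial gap \citep{kitaev}.

Following \citet{aharonov}, add one qubit and replace each gate $G$ by $\hat G=\mathrm{Re}\,G\otimes I+\mathrm{Im}\,G\otimes XZ$, where $X$ and $Z$ are Pauli matrices. This map is multiplicative, sends adjoints to transposes, and satisfies $\ntr\hat G=\mathrm{Re}\,\ntr G$. It sends $\mathrm{diag}(1,1,1,\im)$ to the doubly controlled $XZ$, which is a product of two Hadamard gates and two CCZ gates. Thus $Z_1\hat V^TZ_1\hat V$ has the same normalized trace as $Z_1V^\dagger Z_1V$. It is a word in Hadamard, $Z$ and CCZ gates in which every qubit receives an even number of Hadamard gates.

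To make this word layered, add two more qubits $*$ and $**$. An \emph{idle block} is the sequence of layers $\Had_*,\Had_{**},\Had_*,\Had_{**}$, whose product is the identity. Follow each Hadamard gate of the word by an idle block, and absorb each diagonal gate into the first layer of an idle block of its own. Append further idle blocks until $L$ exceeds the number of qubits, the inverse of the gap, and a large constant. We obtain a layered circuit $U$ of polynomial size and a known threshold $a_0\in[-1,1]$ such that the instance is decided by whether $\ntr U\ge a_0+1/L$ or $\ntr U\le a_0-1/L$. By flipping the output of $V$ at the start if necessary, we may assume that the first case corresponds to acceptance.

Apply Proposition~\ref{prop:embed}, with $g$ the least power of two that is at least $L^{\max\{C,\,2/\gamma\}}$. Then $n^\gamma\ge L^4$. Hence $k\le n^\gamma$, $m\le n^{1/2+\gamma}$ and $\zeta_k\ge1-1/k$. Let $a$ be a rational number within $O(L^{-3})$ of $\alpha\,(J_0(2L)+2J_{2L}(2L)\,a_0)$, computed from the power series of the Bessel functions. By Cauchy's formula, $\mu_m-a$ has the same sign as $\ntr U-a_0$, and
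\[
|\mu_m-a|\ge J_{2L}(2L)/L-O(L^{-3})=\Omega(L^{-4/3})>n^{-\gamma}.
\]
For fixed $\gamma$, the whole reduction runs in polynomial time.
\end{proof}

\end{document}
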